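# No Window Needed: Online Submodular Maximization When Either Rewards or Costs Are Stationary

Claude

*Autonomous unpublished manuscript*

## Abstract

We study online maximization of monotone DR-submodular rewards under a long-term convex budget. When costs are adversarial, known algorithms with sub-linear $(1-\frac1e)$-regret and sub-linear violation require the benchmark to spend evenly, for instance over every short window. We ask whether this is still necessary when the *rewards* are stationary. For homogeneous costs on the unit cube, such as linear or quadratic costs, it is not. We give one algorithm that never overspends and has $(1-\frac1e)$-regret at most $3\sqrt{V_fV_h}+O(\sqrt{T\log T})$ against every action that meets the total budget. Here $V_f$ and $V_h$ measure the fluctuation of that action's expected reward and cost, so either sequence may be arbitrary if the other is i.i.d. We also determine the optimal ratio for stationary rewards and costs with degrees between $p$ and $q$, among polynomial-query algorithms that keep the usual guarantee for fixed costs. It equals $1-\frac1e$ exactly when $p=q$, and it is approximately $0.5106$ for general convex costs and domains.

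## 1 Introduction

In online allocation, a learner repeatedly commits to a decision and then learns what it earned and what it cost. Only the total cost is limited. The natural benchmark is therefore the best fixed decision whose total cost fits the budget.

Mannor, Tsitsiklis and Yu [2] showed that this benchmark cannot be matched when rewards and costs are both adversarial. Sadeghi, Raut and Fazel [1] treat DR-submodular rewards by restricting the costs: either they are i.i.d., or the benchmark must respect the budget on every window of $W$ rounds. Their bounds become linear at $W=T$.

Often, however, the stable side of the problem is the reward. A seller may face the same population of customers all year while production costs go through long, unpredictable swings. *Can stationarity of the rewards replace the window?*

One expects two losses here: the factor $1-\frac1e$ from submodularity, and a further factor from not knowing future prices. We show that for homogeneous costs on the cube the second loss is absent. Spending $z$ times as much as the benchmark buys a fraction $1-e^{-z}$ of its reward when costs are linear. If the benchmark uses $b$ times the per-round budget, the learner can afford $z=1/b$, and
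$$1-e^{-1/b}\ \ge\ 1-b/e .$$
The right side is linear in $b$, and $b$ averages to at most one. The difficulty is to achieve this without knowing the benchmark or the current cost.

### 1.1 Related work

**Online submodular maximization.** Without a budget, $O(\sqrt T)$ regret at ratio $1-\frac1e$ is obtained by Meta-Frank-Wolfe [5] and by non-oblivious gradient ascent [6]. Our Lemma 1 is the inequality of [6], with the path truncated at the cube and run for an arbitrary time. Our hard functions follow the symmetry-gap method [7].

**Restricted benchmarks.** Window benchmarks were introduced in [3] and used for DR-submodular rewards in [4, 1]; see Table 1. Recent work replaces windows by closeness to a given spending plan [12, 13]. All of these restrict when the benchmark may spend.

**Unrestricted benchmarks.** The method of [8] covers DR-submodular rewards with $W=T$, but may consume $O(\log T)$ times the budget. For linear rewards and a hard budget, one can obtain a fraction $\Omega(1/\log T)$ of the optimum [9], or the per-round budget divided by the largest cost [10]. Fikioris and Tardos [11] separate reward stationarity from cost stationarity. Their benchmark, like those of [9, 10], may stop early, and their ratio for arbitrary costs depends on the budget. The bounds of [14] require both rewards and costs to stay near their averages.

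Two further ideas are borrowed. Convex envelopes describe the attainable reward in the finite games of [2]. The argument that a guarantee in one regime forces cautious spending in another appears in [11].

| Paper | Rewards | Costs | Window | Ratio | Regret | Violation |
|---|---|---|---|---|---|---|
| [4] | adversarial | adversarial, linear | $W$ | $1-\frac1e$ | $O(\sqrt{WT})$ | $O(W^{1/4}T^{3/4})$ |
| [1] | adversarial | adversarial, convex | $W$ | $1-\frac1e$ | $O(\sqrt{WT})$ | $O(\sqrt{WT})$ |
| [1] | adversarial | i.i.d., convex | none | $1-\frac1e$ | $O(\sqrt T)$ | $O(\sqrt T)$ |
| Here (cube) | i.i.d. | adversarial, homogeneous | $T$ | $1-\frac1e$ | $\tilde O(\sqrt T)$ | $0$ |
| Here | i.i.d. | adversarial, convex | $T$ | $\approx0.5106$ | $\tilde O(\sqrt T)$ | $0$ |

Table 1: Guarantees for monotone DR-submodular rewards.

### 1.2 Contributions

- For homogeneous costs on the cube, Algorithm 1 attains ratio $1-\frac1e$ with no window and no violation if either the rewards or the costs are stationary. It need not know which.
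- When both fluctuate, its regret depends on the *product* of the two fluctuations (Theorem 2). This term cannot be improved in general beyond a constant factor (Theorem 5).
- For every range of cost degrees we find the exact ratio (Theorems 2 and 4). In this regime general convex costs are strictly harder than linear costs, whereas [1] obtains the same guarantees for both.

All proofs are in the appendix.

### 1.3 Notations

We write $\preceq$, $\wedge$ and $\vee$ for the coordinatewise order, minimum and maximum, and $[\cdot]_+$ for the positive part. The all-ones vector is $\mathbf 1$, the indicator of a set $S$ is $\mathbf 1_S$, and $\mathcal P_{\mathcal X}$ is Euclidean projection onto $\mathcal X$. We set $z^{1/\infty}=1$.

## 2 DR-submodular functions

A continuously differentiable $f:[0,1]^n\to\mathbb R$ is DR-submodular if $x\preceq y$ implies $\nabla f(x)\succeq\nabla f(y)$. Such a function is concave along non-negative directions. If it is also monotone, then
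$$f(u)-f(x)\le f(u\vee x)-f(x)\le\langle\nabla f(x),[u-x]_+\rangle. \tag{1}$$

For $y\in[0,1]^n$ and $r\ge0$, let $d_f(y,r)$ be $\nabla f((ry)\wedge\mathbf 1)$ with the coordinates satisfying $ry_i\ge1$ set to zero. For $r<0$, put $d_f(y,r)=0$.

**Lemma 1.** *Let $f$ be monotone and DR-submodular with $f(0)=0$, and let $E$ be a standard exponential random variable. For all $u,y\in[0,1]^n$ and $s\ge0$,*
$$f((sy)\wedge\mathbf 1)\ge(1-e^{-s})f(u)-\langle\mathbb E\,d_f(y,s-E),\,u-y\rangle .$$

## 3 Problem formulation

In round $t=1,\dots,T$ the learner picks $x_t\in\mathcal X$, and then observes a reward function $f_t$ and a cost function $h_t$. The budget is $B_T=\rho T>0$.

The pairs $(f_t,h_t)$ are independent across rounds and independent of the learner's coins. Their distributions are unknown and may change arbitrarily with $t$. This covers an oblivious adversary on both sides, as well as an i.i.d. sequence on one side with an oblivious adversary on the other.

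**Assumption 1.** $\mathcal X\subseteq[0,1]^n$ is convex and compact, contains $0$, and has diameter $R$.

**Assumption 2.** Each $f_t$ is monotone, DR-submodular and $\beta_f$-Lipschitz on $[0,1]^n$, with $f_t(0)=0$.

**Assumption 3.** Each $h_t$ is monotone and convex, with $h_t(0)=0$ and subgradients $\nabla h_t$ of norm at most $\beta_h$.

**Assumption 4.** There are known degrees $1\le p\le q\le\infty$, with $p$ finite, such that the function $s(z)=\min\{z^{1/p},z^{1/q}\}$ satisfies
$$(s(z)y)\wedge\mathbf 1\in\mathcal X,\qquad h_t\big((s(z)y)\wedge\mathbf 1\big)\le z\,h_t(y)\qquad\text{for all }y\in\mathcal X,\ z>0 .$$

By convexity, Assumption 4 always holds with $(p,q)=(1,\infty)$. On the cube, it holds whenever $h_t$ is a sum of monotone homogeneous functions on $\mathbb R^n_+$ with degrees in $[p,q]$.

Put $c_t=h_t/\rho$, $F=\beta_fR$ and $G=\max\{1,\beta_hR/\rho\}$. On $\mathcal X$ we have $0\le f_t\le F$ and $0\le c_t\le G$.

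### 3.1 Motivating applications

The three applications of [1] fall into different classes.

**Crowdsourcing** has linear costs on the cube, so $p=q=1$.

**Welfare maximization with production cost** has costs $x^TP_tx$ on the cube, with $P_t$ positive definite and entrywise non-negative. Thus $p=q=2$.

**Joke recommendation** has linear costs and a per-round cardinality limit, so $(p,q)=(1,\infty)$.

### 3.2 Benchmarks

We compete with every action in
$$\mathcal X_T=\Big\{u\in\mathcal X:\ \sum_{t=1}^T\mathbb E\,h_t(u)\le B_T\Big\}.$$
The $\alpha$-regret against $u$ is $\alpha\sum_t\mathbb Ef_t(u)-\mathbb E\sum_tf_t(x_t)$.

A *profile* of $u$ is a deterministic sequence $(a_t,b_t)$ with
$$0\le a_t\le\mathbb Ef_t(u),\qquad \mathbb Ec_t(u)\le b_t,\qquad\sum_tb_t=T .$$
The *canonical profile* takes $a_t=\mathbb Ef_t(u)$ and $b_t$ proportional to $\mathbb Eh_t(u)$, with $b_t=1$ if these all vanish. Writing $\bar a=\frac1T\sum_ta_t$, define
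$$V_f=\sum_t(a_t-\bar a)^2\le F^2T,\qquad V_h=\sum_t(\sqrt{b_t}-1)^2\le2T .$$
For the canonical profile, i.i.d. rewards give $V_f=0$ and i.i.d. costs give $V_h=0$.

## 4 One algorithm for stationary rewards or stationary costs

By Lemma 1 and Assumption 4, multiplying the cost by $z$ corresponds to the ratio
$$\psi(z)=1-e^{-s(z)} .$$
This function is concave. Let $\Psi(b)=\psi(1/b)$, extended continuously to $b=0$. Define $\alpha=\alpha_{p,q}$ as the value at $b=1$ of the largest convex function below $\Psi$ on $[0,\infty)$.

**Lemma 2.** *There is $\mu\in(0,1/e]$ with $\alpha+\mu\le1$ such that*
$$\Psi(b)\ge\alpha+\mu(1-b)\qquad\text{for all }b\ge0. \tag{2}$$
*If $p=q$, then $\alpha=1-\frac1e$ and $\mu=\frac1{ep}$. If $p<q$, then $\alpha<1-\frac1e$, and (2) is tight at two points $0\le b_-<1<b_+$. In particular,*
$$\alpha_{1,\infty}=1-\frac1e-\max_{0\le s\le1}s\,(e^{-s}-e^{-1})\approx0.5106 .$$

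The analysis of [1] needs windows to control $\sum_t\lambda_t(h_t(u)-\rho)$, because the dual variable $\lambda_t$ may be large just when $u$ is expensive. We instead compete with a rescaling of $u$ that responds to $\lambda_t$. If its cost multiplier is proportional to $1/\lambda_t$, as in Kelly's willingness-to-pay rule [15], then $h_t(u)$ has a constant weight and only its sum matters.

To interpolate between this rule and no response at all, we use
$$z_{v,\kappa}(\lambda)=\frac{\mu v+\kappa}{\lambda+\kappa}.$$
Here $v$ is a guess for the benchmark's average reward. The next lemma is the main step. Its right side does not depend on $\lambda$.

**Lemma 3.** *For all $a,b,v,\lambda\ge0$ and $\kappa>0$, the multiplier $z=z_{v,\kappa}(\lambda)$ satisfies*
$$\psi(z)\,a+\lambda(1-zb)\ \ge\ \alpha a+\mu v(1-b)-2\kappa(\sqrt b-1)^2-\frac{(a-v)^2}{2\kappa}.$$

Let $z_1,\dots,z_N$ list the constant rule $z\equiv1$ and all rules $z_{v,\kappa}$ with
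$$v\in\Big\{\tfrac{iF}{\lceil\sqrt T\rceil}:0\le i\le\lceil\sqrt T\rceil\Big\},\qquad\kappa\in\Big\{\tfrac{2^iF}{\sqrt T}:0\le i\le\lceil\log_2T\rceil\Big\}.$$
The algorithm runs one gradient ascent for each of these $N=O(\sqrt T\log T)$ rules. They share one dual variable and the Lagrangian $L_t(x)=f_t(x)+\lambda_t(1-c_t(x))$.

---

**Algorithm 1**

Initialize $\lambda_1=2F$, and $y^j=0$, $w^j=1$ for $j=1,\dots,N$. For $t=1,\dots,T$:

1. If $\lambda_t>F$, the round is *idle*. Play $x_t=0$ and go to step 4.
2. Otherwise the round is *active*. Set $z_t^j=z_j(\lambda_t)$ and $x_t^j=(s(z_t^j)y^j)\wedge\mathbf 1$. Play $x_t=x_t^j$ with probability proportional to $w^j$.
3. Observe $f_t$ and $h_t$, and draw a standard exponential $E_t$. For every $j$, set
$$\xi_t^j=d_{f_t}\big(y^j,s(z_t^j)-E_t\big)-\lambda_tz_t^j\nabla c_t(y^j),$$
$$y^j\leftarrow\mathcal P_{\mathcal X}\Big(y^j+\tfrac{R^2}{2FG\sqrt T}\,\xi_t^j\Big),\qquad w^j\leftarrow w^j\exp\Big(\tfrac{\sqrt{2\ln N}}{FG\sqrt T}\,L_t(x_t^j)\Big).$$
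4. Set $\lambda_{t+1}=\big[\lambda_t+\eta\,(c_t(x_t)-1)\big]_+$, where $\eta=F/(G\sqrt T)$.

---

### 4.1 Performance guarantees

Let $\mathcal E_T=FG\sqrt T\,(14+\sqrt{2\ln N})=O(FG\sqrt{T\log T})$.

**Theorem 1. (No constraint violation)** *On every run of Algorithm 1, $\sum_{\tau\le t}h_\tau(x_\tau)\le\rho t$ for all $t\le T$.*

**Theorem 2. (Product regret bound)** *For every $u\in\mathcal X_T$ and every profile of $u$,*
$$\alpha_{p,q}\sum_{t=1}^Ta_t-\mathbb E\sum_{t=1}^Tf_t(x_t)\ \le\ 3\sqrt{V_fV_h}+\mathcal E_T .$$

With i.i.d. rewards and arbitrary costs, the $\alpha_{p,q}$-regret against all of $\mathcal X_T$ is therefore at most $\mathcal E_T$. For crowdsourcing and welfare maximization, the ratio is the full $1-\frac1e$.

The product also helps when neither side is stationary. If $a_t$ and $b_t$ both fluctuate by $O(T^{-1/4})$, the regret remains $\tilde O(\sqrt T)$. A bound that adds up the per-round deviations would give $T^{3/4}$.

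**Theorem 3. (Stationary costs)** *For all $p,q$, the $(1-\frac1e)$-regret of Algorithm 1 is at most $\mathcal E_T$ against every $u\in\mathcal X$ with $\mathbb Eh_t(u)\le\rho$ for all $t$.*

So the same algorithm retains the expected stochastic guarantee of [1], up to a factor $\sqrt{\log T}$. It also allows the window to be moved from the costs to the rewards.

**Corollary 1. (A window on either side)** *Let $W$ divide $T$. Run Algorithm 1 on the averages of blocks of $W$ rounds, playing one action per block. The total cost is at most $B_T$, and the following both hold.*

1. *If $u$ has expected cost at most $\rho W$ in each block, the $(1-\frac1e)$-regret against $u$ is $\tilde O(\sqrt{WT})$.*
2. *If $u\in\mathcal X_T$ has expected reward at least $vW$ in each block, the expected total reward is at least $\alpha_{p,q}vT-\tilde O(\sqrt{WT})$.*

## 5 Matching lower bounds

Call a quantity *sub-linear* if it is at most $T^{1-c}$, for a fixed $c>0$, times a polynomial in $n$ and the Lipschitz and smoothness constants. We fix $\rho=1$. A randomized algorithm for the class $(p,q)$ is *admissible* if:

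- it accesses the rewards through polynomially many (in $n$ and $T$) value or gradient queries in $[0,1]^n$;
- its expected final violation is sub-linear;
- its $(1-\frac1e)$-regret is sub-linear whenever the cost function is the same in every round.

These are guarantees of the kind proved in [1], and Algorithm 1 has them. An admissible algorithm may know $T$ and may overspend temporarily.

**Theorem 4. (The ratio is optimal)** *Fix $p\le q$, $\epsilon>0$ and an admissible algorithm. There are instances of arbitrarily large dimension, with one fixed smooth reward function and a benchmark $u\in\mathcal X_T$, on which its $(\alpha_{p,q}+\epsilon)$-regret is $\Omega(T)$. Here $T$ can be any sufficiently large fixed power of $n$.*

For $(p,q)=(1,\infty)$, the hard instances have linear costs and a cardinality limit, as in joke recommendation. For $(p,q)=(1,2)$ they lie on the cube, so mixing degrees is already enough to lose $1-\frac1e$.

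**Theorem 5. (The product is necessary)** *Let $p=q=1$ and $0<\sigma'\le\sigma\le\frac12$. For every admissible algorithm there are instances of the same sizes in which the reward and cost of some $u\in\mathcal X_T$ equal $1\pm\sigma$ and $1\pm\sigma'$ times their averages, and the $(1-\frac1e)$-regret against $u$ is at least $\frac1{15}\sqrt{V_fV_h}=\Omega(T)$ for the canonical profile.*

## 6 Conclusion

For homogeneous costs on the cube, a benchmark that spends unevenly causes linear $(1-\frac1e)$-regret only if its reward also fluctuates. For other convex costs and domains, stationary rewards give the smaller constant $\alpha_{p,q}$, independent of the budget. Our regret bounds are in expectation, for one resource and an oblivious environment. We leave open the case of several resources, and the best ratio for $p<q$ when the guarantee for fixed costs is dropped.

# Appendix

## A Proof of Lemma 1

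Write $x(r)=(ry)\wedge\mathbf 1$ and $d(r)=d_f(y,r)$. Except at finitely many $r$, we have $\frac{d}{dr}f(x(r))=\langle d(r),y\rangle$. A coordinate with $x_i(r)=1$ contributes nothing to (1), so $f(u)-f(x(r))\le\langle d(r),u\rangle$. Hence
$$\frac d{dr}\big[e^{r-s}f(x(r))\big]\ge e^{r-s}\big[f(u)-\langle d(r),u-y\rangle\big].$$
Integrate over $[0,s]$ and use $\int_0^se^{r-s}d(r)\,dr=\mathbb E\,d(s-E)$. ∎

## B Proof of Lemma 2

Suppose $p=q$, and put $s=b^{-1/p}$. The inequality $se^{-s}\le1/e$ and the concavity of $b^{1/p}$ give
$$e^{-s}\le\frac{b^{1/p}}e\le\frac1e\Big(1+\frac{b-1}p\Big).$$
This is (2) with the stated constants, and it is tight at $b=1$.

Suppose $p<q$. Let $\alpha+\mu(1-b)$ support the convex envelope at $1$, so that (2) holds. At $b=0$ it gives $\alpha+\mu\le1$. Since
$$\Psi(b)\ge(1-\tfrac1e)\min\{1,1/b\}\ge(1-\tfrac1e)(1-b/4),$$
we have $\alpha>0$. As $\Psi(b)\to0$ at infinity, it follows that $\mu>0$.

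The gap in (2) is thus continuous, non-negative and of linear growth. It must vanish somewhere in $[0,1]$ and somewhere in $[1,\infty)$. Otherwise, for small $\epsilon>0$, we could add to the line a small positive multiple of $1+\epsilon-b$ or of $b-1+\epsilon$, respectively. The line would stay below $\Psi$ and exceed $\alpha$ at $1$, which is impossible.

The left derivative of $\Psi$ at $1$ is $-\frac1{eq}$, which exceeds the right derivative $-\frac1{ep}$. So no line touches $\Psi$ from below at $1$. Therefore $\alpha<\Psi(1)=1-\frac1e$, and there are contact points $b_-<1<b_+$. With $s=b_+^{-1/p}<1$, tangency at $b_+$ gives $\mu=s^{p+1}e^{-s}/p\le1/e$.

If $q=\infty$, then $\Psi$ is constant on $[0,1]$. Hence $b_-=0$ and $\alpha+\mu=1-\frac1e$. Tightness at $b_+$ then gives
$$\mu=\max_{b\ge1}\frac{1-1/e-\Psi(b)}b=\max_{0\le s\le1}s^p(e^{-s}-e^{-1}).\qquad∎$$

## C Proof of Lemma 3

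Put $\delta=\mu(a-v)$, and first suppose $\delta\le\kappa$. By (2), $\psi(z)\ge\alpha+\mu-\mu/z$. Substitute $\lambda=(\mu v+\kappa)/z-\kappa$ and apply the AM-GM inequality:
$$
\begin{aligned}
\psi(z)a+\lambda(1-zb)&\ge(\alpha+\mu)a-\kappa-(\mu v+\kappa)b+\frac{\kappa-\delta}z+\kappa bz\\
&\ge(\alpha+\mu)a-\kappa-(\mu v+\kappa)b+2\sqrt{\kappa b(\kappa-\delta)}\\
&=\alpha a+\mu v(1-b)-\big(\sqrt{\kappa b}-\sqrt{\kappa-\delta}\big)^2 .
\end{aligned}
$$
Since $|\sqrt{\kappa-\delta}-\sqrt\kappa|\le|\delta|/\sqrt\kappa$, the square is at most $2\kappa(\sqrt b-1)^2+2\delta^2/\kappa$.

If $\delta>\kappa$, apply this bound to $a'=v+\kappa/\mu<a$. Replacing $a$ by $a'$ does not increase the left side, and it reduces $\delta^2$ to $\kappa^2$. The additional loss is
$$\alpha(a-a')=\frac{\alpha(\delta-\kappa)}\mu\le\frac{\delta^2}{4\mu\kappa}.$$

In both cases, the coefficient of $(a-v)^2/\kappa$ is at most $2\mu^2+\mu/4<\frac12$. ∎

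## D Proof of Theorem 1

The dual variable decreases in an idle round. In an active round, $\lambda_{t+1}\le F+\eta G\le2F$. Thus $\lambda_{t+1}\le\lambda_1$ for all $t$. Summing $\lambda_{\tau+1}-\lambda_\tau\ge\eta(c_\tau(x_\tau)-1)$ over $\tau\le t$ gives $\sum_{\tau\le t}c_\tau(x_\tau)\le t$. ∎

## E Lemma 4

**Lemma 4.** *Fix a rule $j$ and $u\in\mathcal X$. Suppose that deterministic numbers $\ell_t\le F$ satisfy*
$$\ell_t\le\psi(z_j(\lambda))\,\mathbb Ef_t(u)+\lambda\big(1-z_j(\lambda)\,\mathbb Ec_t(u)\big)\qquad\text{for all }\lambda\in[0,F].$$
*Then $\mathbb E\sum_tf_t(x_t)\ge\sum_t\ell_t-FG\sqrt T\,(\frac92+\sqrt{2\ln N})$.*

*Proof.* We bound the losses from the three updates in turn.

*Dual update.* We have $\lambda_{t+1}^2\le\lambda_t^2+2\eta\lambda_t(c_t(x_t)-1)+\eta^2G^2$. Summing,
$$\sum_tL_t(x_t)-\sum_tf_t(x_t)\le\frac{\lambda_1^2}{2\eta}+\frac{\eta G^2T}2=\tfrac52FG\sqrt T. \tag{3}$$

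*Weights.* Exponential weights with rate $\epsilon$, run for at most $T$ rounds with payoffs of range $D$ in each round, has regret at most $\ln N/\epsilon+\epsilon D^2T/8$ [17]. In active rounds the range is at most $2FG$, so
$$\mathbb E\sum_{t\text{ active}}L_t(x_t)\ge\mathbb E\sum_{t\text{ active}}L_t(x_t^j)-FG\sqrt{2T\ln N}. \tag{4}$$

*Gradient ascent.* Let $y_t$ be the value of $y^j$ at the start of an active round, and let $z=z_t^j$. Assumption 4 and convexity give
$$c_t(x_t^j)\le z\,c_t(y_t)\le z\,c_t(u)-z\langle\nabla c_t(y_t),u-y_t\rangle .$$
Together with Lemma 1, this yields
$$L_t(x_t^j)\ge\psi(z)f_t(u)+\lambda_t(1-zc_t(u))-\langle\mathbb E_{E_t}\xi_t^j,\,u-y_t\rangle. \tag{5}$$

Since $\lambda z_{v,\kappa}(\lambda)\le\max\{\lambda,\mu v\}$, every rule has $\lambda_tz\le F$. Hence $\|\xi_t^j\|\le2FG/R$. Gradient ascent with step $\epsilon$ and gradients of norm at most $M$ has linear regret at most $R^2/(2\epsilon)+\epsilon M^2T/2$ [16]. Therefore
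$$\sum_{t\text{ active}}\langle\xi_t^j,u-y_t\rangle\le2FG\sqrt T .$$

The quantities $\lambda_t$, $z$ and $y_t$ are determined before round $t$, so they are independent of $(f_t,h_t,E_t)$. Taking expectations in (5) gives
$$\mathbb E\sum_{t\text{ active}}L_t(x_t^j)\ge\mathbb E\sum_{t\text{ active}}\ell_t-2FG\sqrt T .$$
In idle rounds, $L_t(x_t)=\lambda_t>F\ge\ell_t$. Combining these bounds with (3) and (4) proves the lemma. ∎

## F Proofs of Theorems 2 and 3 and Corollary 1

**Theorem 2.** Choose a grid value $v$ with $|v-\bar a|\le F/\sqrt T$. For a grid value $\kappa$, let $\ell_t$ be the right side of Lemma 3 at $(a_t,b_t)$. Then $\ell_t\le(\alpha+\mu)F\le F$. By Lemma 3 and the definition of a profile, Lemma 4 applies to the rule $z_{v,\kappa}$.

We have $\sum_tb_t=T$, $\sum_t(a_t-v)^2\le V_f+F^2$ and $\kappa\ge F/\sqrt T$. Hence
$$\sum_t\ell_t\ge\alpha\sum_ta_t-J(\kappa)-\tfrac12F\sqrt T,\qquad J(\kappa)=2\kappa V_h+\frac{V_f}{2\kappa}.$$
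Let $\kappa_{\min}=F/\sqrt T$ and $\kappa_{\max}\ge F\sqrt T$ be the ends of the grid. There are three cases.

- If $V_f\le4\kappa_{\min}^2V_h$, then $J(\kappa_{\min})\le4\kappa_{\min}V_h\le8F\sqrt T$.
- If $V_f\ge4\kappa_{\max}^2V_h$, then $J(\kappa_{\max})\le V_f/\kappa_{\max}\le F\sqrt T$.
- Otherwise some grid value $\kappa$ is within a factor $2$ of $\frac12\sqrt{V_f/V_h}$, and $J(\kappa)\le3\sqrt{V_fV_h}$.

Since $\frac92+\frac12+8\le14$ and $G\ge1$, the theorem follows. ∎

**Theorem 3.** Apply Lemma 4 to the rule $z\equiv1$, with $\ell_t=(1-\frac1e)\mathbb Ef_t(u)$. ∎

**Corollary 1.** Block averages are independent and satisfy Assumptions 2–4. The budget claim follows from Theorem 1. For the first statement use Theorem 3. For the second, use Theorem 2 with $a_t=v$, so that $V_f=0$. In both cases the error is $W\mathcal E_{T/W}$. ∎

## G Hard instances

**Lemma 5.** *Let $1\le m\le n/3$. For each $m$-subset $S$ of the coordinates there is a smooth $f_S:[0,1]^n\to[0,1]$ satisfying Assumption 2, with constants polynomial in $n$, such that $f_S(\mathbf 1_S)\ge1-m^{-1/3}$. For each fixed $x$ and uniformly random $S$, with probability at least $1-\exp(-m^{1/3}/2)$ the function $f_S$ agrees near $x$ with*
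$$\Phi_m(x)=1-(1-\mathbf 1^Tx/n)^{n/m}\ \le\ 1-e^{-\mathbf 1^Tx/m}+m/n .$$

Here "smooth" means that the gradient is Lipschitz.

*Proof.* Put $r=n/m\ge3$ and $\delta=m^{-1/3}$. Let $P$ and $Q$ be the averages of $1-x_i$ over $S$ and over its complement. Put $M=P/r+(1-1/r)Q=1-\mathbf 1^Tx/n$. Define $f_S=1-H(P,Q)$, where
$$H(P,Q)=\begin{cases}M^r,&Q-P\le\delta,\\ (Q-\delta/r)^{r-1}\big(P+(1-1/r)\delta\big),&Q-P\ge\delta.\end{cases}$$

On the line $Q-P=\delta$, both pieces have value $M^r$ and gradient $(M^{r-1},(r-1)M^{r-1})$. Within each piece, all first and second partial derivatives lie in $[0,r^2]$. So $\nabla H$ is non-negative, Lipschitz and order-preserving. It follows that $f_S$ is monotone, smooth and DR-submodular. Also $H(1,1)=1$ and $H(0,1)\le\delta$.

The average of $x_i$ over $S$ exceeds the overall average by $(1-1/r)(Q-P)$. Hoeffding's inequality for sampling without replacement [18] bounds the probability of an excess of at least $\epsilon$ by $e^{-2m\epsilon^2}$. Taking $\epsilon=2\delta/3$ gives $\Pr[Q-P\ge\delta]\le\exp(-m^{1/3}/2)$.

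The bound on $\Phi_m$ follows from $e^{-s}-(1-s/r)^r\le s^2e^{-s}/r\le1/r$ for $0\le s\le r$. ∎

**Domain and costs.** Let $n=k^2$ with $k$ even, and let $k\to\infty$. Take $T$ to be a fixed power of $n$, large enough that the algorithm's sub-linear terms are $o(T)$.

- If $q<\infty$, let $\mathcal X=[0,1]^n$ and $\gamma(s)=\max\{s^p,s^q\}$.
- If $q=\infty$, let $\mathcal X=\{x\in[0,1]^n:\mathbf 1^Tx\le k\}$ and $\gamma(s)=s^p$.

The cost at *price* $b$ is $h^b(x)=b\,\gamma(\mathbf 1^Tx/k)$. It satisfies Assumption 3. It satisfies Assumption 4 because $\gamma(ss')\le\gamma(s)\gamma(s')$ and $\gamma(s(z))\le z$. All instances below give the algorithm the same parameters.

**Hiding the set.** Fix the algorithm's coins, and run it with each $f_S$ replaced by $\Phi_{|S|}$. The queries and actions of this run do not depend on the hidden sets. All our sets have size $\Theta(k)$ and are uniformly random. By Lemma 5 and a union bound, the true run coincides with this run except with probability $\mathrm{poly}(n)e^{-\Omega(k^{1/3})}$.

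Rewards and costs are polynomially bounded, so the expected totals of the two runs differ by $o(1)$. We may therefore compute with $\Phi_{|S|}$, and fix the hidden sets at the end by averaging. An action of cost $w$ at price $b>0$ satisfies
$$\Phi_k(x)\le\psi(w/b)+1/k. \tag{6}$$
At price $0$, the corresponding bound is $\Psi(0)+1/k$.

Each instance has a first phase of $\lfloor\theta T\rfloor$ rounds, for a fixed $\theta\in(0,1)$, and a second phase consisting of the rest. Let $D_1$ and $D_2$ be the expected sums of $h_t(x_t)-1$ over the two phases. Admissibility gives $D_1+D_2\le o(T)$.

**Lemma 6.** *If the first phase has a fixed price $b\ge1$ and reward $\nu f_S$, where $|S|=k$ and $0<\nu\le1$, then $D_1\le ep\,\nu T+o(T)$.*

*Proof.* The value of $D_1$ does not depend on the second phase, so we may choose that phase freely. Keep the price $b$, and use the reward $f_{S'}$ for a fresh random set of size $m=\lfloor b^{-1/p}k\rfloor$. The cost function is now the same in all rounds. The action $\mathbf 1_{S'}$ costs at most $1$ per round and earns at least $(1-\theta)T-o(T)$.

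An action of cost $w$ has $\mathbf 1^Tx/m\le(1+o(1))w^{1/p}$. Uniformly in $w$, its second-phase reward is therefore at most
$$1-e^{-w^{1/p}}+o(1)\le1-\frac1e+\frac{w-1}{ep}+o(1).$$
The algorithm thus earns at most $\nu T+(1-\frac1e)(1-\theta)T+D_2/(ep)+o(T)$. Its regret guarantee forces $D_2\ge-ep\,\nu T-o(T)$. The claim follows from $D_1+D_2\le o(T)$. ∎

## H Proof of Theorem 4

If $p=q$, use reward $f_S$ with $|S|=k$ and price $1$ throughout. The action $\mathbf 1_S$ is feasible and earns $T-o(T)$. By (6) and $\psi(w)\le1-\frac1e+\frac{w-1}{ep}$, the algorithm earns at most $(1-\frac1e)T+o(T)$.

If $p<q$, take $b_\pm$ from Lemma 2 and choose $\theta$ with $\theta b_++(1-\theta)b_-=1$. Use reward $\nu f_S$ throughout, with price $b_+$ in the first phase and $b_-$ in the second. Then $\mathbf 1_S\in\mathcal X_T$, and it earns $\nu T-o(T)$.

At a contact point $b>0$, tangency in (2) gives $\psi'(1/b)=\mu b^2$. By concavity,
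$$\psi(w/b)\le\Psi(b)+\mu b\,(w-1).$$
So an action of cost $w$ has $\Phi_k(x)\le\Psi(b)+\mu b(w-1)+1/k$. This last bound also holds if $b=0$.

Since (2) is tight at $b_\pm$, we have $\theta\Psi(b_+)+(1-\theta)\Psi(b_-)=\alpha$. The algorithm's expected reward, divided by $\nu$, is therefore at most
$$\alpha T+\mu(b_+-b_-)D_1+\mu b_-(D_1+D_2)+o(T)\ \le\ (\alpha+p\,b_+\nu)T+o(T),$$
by Lemma 6 and $\mu\le1/e$. Choose $\nu=\min\{1,\epsilon/(2pb_+)\}$. ∎

## I Proof of Theorem 5

Take $\theta=\frac12$ and $|S|=k$. The first phase has reward $\nu(1+\sigma)f_S$ and price $b_1=1+\sigma'$. The second has reward $\nu(1-\sigma)f_S$ and price $b_2=1-\sigma'$. The action $u=\mathbf 1_S$ lies in $\mathcal X_T$ and earns $\nu T-o(T)$. Its canonical profile satisfies
$$\Omega(T)\le\sqrt{V_fV_h}\le\nu\sigma\sigma'T .$$

By concavity, $1-e^{-w/b}\le1-e^{-1/b}+(w-1)e^{-1/b}/b$. The resulting slopes in the two phases satisfy
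$$1\ge m_1:=\frac{1+\sigma}{b_1}e^{-1/b_1}\ge e^{-1/b_1}\ge e^{-1/b_2}\ge\frac{1-\sigma}{b_2}e^{-1/b_2}=:m_2 .$$
Lemma 6 gives $D_1\le5\nu T+o(T)$, and hence $m_1D_1+m_2D_2\le5\nu T+o(T)$. By (6), the regret is at least $\nu T(\Delta-5\nu-o(1))$, where
$$
\begin{aligned}
\Delta&=\tfrac12\big[(1+\sigma)e^{-1/b_1}+(1-\sigma)e^{-1/b_2}\big]-e^{-1}\\
&=\tfrac12\big[b_1e^{-1/b_1}+b_2e^{-1/b_2}\big]-e^{-1}+\tfrac{\sigma-\sigma'}2\big(e^{-1/b_1}-e^{-1/b_2}\big).
\end{aligned}
$$

On $[\frac12,\frac32]$, both $(be^{-1/b})''=e^{-1/b}/b^3$ and $(e^{-1/b})'=e^{-1/b}/b^2$ exceed $\frac17$. Thus
$$\Delta\ge\frac{\sigma'^2}{14}+\frac{(\sigma-\sigma')\sigma'}7\ge\frac{\sigma\sigma'}{14}.$$
For a small enough constant $\nu$ and large $k$, the regret is at least $\nu\sigma\sigma'T/15\ge\frac1{15}\sqrt{V_fV_h}$. ∎
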